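# Optimal rates and the sample size threshold for sparse conditional Gaussian graphical models without eigenvalue conditions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the sparse conditional Gaussian graphical model of Yin and Li (2011), the expression levels of $p$ genes are regressed on $q$ markers and the errors have a sparse concentration matrix. Suppose that the graph has $s$ edges and that $k$ regression coefficients are nonzero, at most $d$ per gene. Known convergence rates rely on eigenvalue conditions for the concentration matrix and the design $X$. We remove both. Once the sample size $n$ passes a threshold, the model can be estimated with Kullback–Leibler loss of the minimax order $\{p+s\log p+k\log(pq)\}/n$, uniformly over all such models and for every fixed design. Below the threshold, every estimator has unbounded loss. The threshold is
$$\sqrt{2s}+\min\{k,\ d\sqrt{2s},\ \operatorname{rank}X\},$$
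up to an additive $O(\log p)$ and a factor that is asymptotically at most $\sqrt{3/2}$ and tends to one when $s/p\to\infty$. The two kinds of sparsity therefore interact multiplicatively, and they do so even on graphs of degree three. Each of $p$, $q$, $s$ and $k$ may far exceed $n$. Below the threshold, the price of ill-conditioning is only logarithmic.

*Key words:* eQTL, Gaussian graphical model, minimax rate, condition number, seemingly unrelated regression.

## 1. Introduction

In an eQTL study, two genes can appear dependent merely because they respond to the same genetic variant. Yin and Li (2011) addressed this with the sparse conditional Gaussian graphical model (cGGM). It is a seemingly unrelated regression [Zellner (1962)] in which both the coefficient matrix $\Gamma$ and the error concentration matrix $\Theta$ are sparse; see also Rothman, Levina and Zhu (2010). Extending Lam and Fan (2009), they obtained squared errors of order $(p+s)\log p/n$ for $\Theta$ and $k\log(pq)/n$ for $\Gamma$. Their theory concerns the range in which these quantities vanish, so that the sample size exceeds the total number of nonzero parameters.

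Later work relaxed the sample size requirement. Two-stage estimators were studied by Cai et al. (2013) and Yin and Li (2013). Chen et al. (2016) obtained efficient entrywise estimates and optimal matrix norm rates under row sparsity. Chen and Gu (2016) and Lv, Cui and Liu (2021) analyzed alternating gradient methods, and Zhao and Feng (2026) developed algorithms for a convex reparameterization. All the rates for this model that we know of depend on the conditioning of $\Theta$ and on an eigenvalue-type condition for the design. Neither condition is innocuous in genomics, where genes can be tightly coregulated and markers are in strong linkage disequilibrium.

Some results without eigenvalue conditions exist when there are no covariates. Misra, Vuffray and Lokhov (2020) and Kelner et al. (2020) recover the graph under a minimum edge strength. Soloff, Guntuboyina and Jordan (2020) treat sign-constrained concentration matrices. The closest result to ours is that of Devroye, Mehrabian and Reddad (2020). They learn any $s$-edge Gaussian model to total variation error of order $\{(p+s)\log p/n\}^{1/2}$, which is informative only when $n$ exceeds the number of parameters. Work on maximum likelihood thresholds [Uhler (2012), Blekherman and Sinn (2019)] reaches much smaller samples, but concerns the existence of an estimate and not its accuracy.

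In this paper we determine when the cGGM can be estimated with no eigenvalue condition of any kind, and we show that the optimal rate is then attainable almost immediately. For example, let $s\asymp p$ and $k=pd$. The theory of Yin and Li needs $n\gg pd\log(pq)$. We need $n$ of order $d\sqrt p$, and for designs of full row rank this cannot be reduced. The product arises because $s$ edges can support a nearly exact linear relation among $\sqrt{2s}$ genes. Such a relation pools the markers of all these genes, and can be imitated by overfitting them.

Section 2 sets out the model and the estimation procedure. Section 3 states the upper and lower bounds, and Section 4 discusses their limits. The proofs follow in the supplementary material.

## 2. The sparse cGGM and cross-fitted estimation

### 2.1. The model and the loss

We observe
$$Y=X\Gamma'+E,$$
where $X$ is an arbitrary fixed $n\times q$ matrix and the rows of $E$ are independent $\mathcal N_p(0,\Sigma)$. Write $\Theta=\Sigma^{-1}$, $\Xi=(\Theta,\Gamma)$ and $C_X=X'X/n$. Throughout, $p\ge2$, $1\le s\le\binom p2$, $1\le d\le q$ and $d\le k\le pd$. We use $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, spectral and Frobenius norms.

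Let $\mathcal G$ be the set of $p\times q$ matrices with at most $k$ nonzero entries, at most $d$ in each row. For $1\le\kappa\le\infty$, let
$$\mathcal P_\kappa=\{\Xi:\ \Gamma\in\mathcal G,\ \ \Theta\succ0\text{ has at most }s\text{ edges},\ \ \Theta\succeq\kappa^{-1}\operatorname{diag}\Theta\}.$$
The last constraint holds whenever $\Theta$ has condition number at most $\kappa$. Our main interest is in $\mathcal P_\infty$, which imposes sparsity and nothing else.

Let $\psi(x)=x-1-\log x$. The Stein loss of a matrix $W\succ0$ is
$$\ell(\Sigma,W)=\operatorname{tr}(\Sigma W)-\log\det(\Sigma W)-p=\sum_i\psi\{\lambda_i(\Sigma W)\}.$$
We assess a joint estimate by
$$L(\Xi,\hat\Xi)=\ell(\Sigma,\hat\Theta)+\operatorname{tr}\{\hat\Theta(\hat\Gamma-\Gamma)C_X(\hat\Gamma-\Gamma)'\}=\frac2n\,\mathrm{KL}(P_\Xi\|P_{\hat\Xi}).$$

Stein loss controls the Frobenius error. If $\|\Theta\|\le M$ and $W^c$ is $W$ with its eigenvalues truncated at $M$, then
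$$\|W^c-\Theta\|_F^2\le2M^2\ell(\Sigma,W).\tag{1}$$
Indeed, in terms of eigenpairs $(w_i,u_i)$ of $W$ and $(\lambda_j,v_j)$ of $\Theta$, we have $\ell=\sum_{ij}(u_i'v_j)^2\psi(w_i/\lambda_j)$ and $\psi(w_i/\lambda_j)\ge(w_i\wedge M-\lambda_j)^2/(2M^2)$.

### 2.2. A cross-fitted estimator

The procedure uses a pilot estimator of $\Theta$.

1. Split the sample into $K$ folds $(X_{(j)},Y_{(j)})$ of nearly equal size. Compute a pilot $W_j\succ0$ from the data outside fold $j$.
2. Let $\check\Gamma_j$ minimize $\|(Y_{(j)}-X_{(j)}B')W_j^{1/2}\|_F$ over $B\in\mathcal G$. Stack the fitted values $X_{(j)}\check\Gamma_j'$ into an $n\times p$ matrix $\check M$.
3. Put $\bar W=(K^{-1}\sum_jW_j^{-1})^{-1}$. Let $\hat\Gamma$ minimize $\|(\check M-XB')\bar W^{1/2}\|_F$ over $B\in\mathcal G$.
4. Output $\hat\Gamma$ and $\hat\Theta=\bar W$.

### 2.3. The pilot estimator

The pilot rotates the observations by a random orthogonal matrix and splits them into two blocks. The first block yields a bounded confidence set for $\Theta$ and the means. The rotation ensures that means located in the first block are also located in the second, however collinear the markers are. On the second block we use a minimax rule for the confidence set. Section S.4 gives the details.

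The first stage rests on a dimension count of the type introduced by Barvinok (1995) and Pataki (1998), which we make quantitative and apply jointly to responses and markers. The second follows the information bound of Yang and Barron (1999). Their estimator is a mixture density, whereas we need a matrix. We obtain one by a transport argument modeled on Cordero-Erausquin (2002) and Serre (2018).

## 3. Theoretical properties

### 3.1. Rates of convergence

Define
$$H=p+s\log p+k\log(pq),$$
$$r_*=\max\Big\{5,\sqrt{2s+\min(s,2p)}\Big\},\qquad n_*=r_*+\min\{k,\ dr_*,\ \operatorname{rank}X\}.$$
Fix $\epsilon,\delta\in(0,1)$. In Theorems 1–3, the constants $C$ and $c_0>0$ depend only on $\epsilon$ and $\delta$. Estimators may be randomized and may depend on the parameter class.

**Theorem 1.** *For every design $X$, if $n\ge(1+\epsilon)n_*+C\log p$, there is an estimator such that*
$$\inf_{\Xi\in\mathcal P_\infty}P_\Xi\Big\{L(\Xi,\hat\Xi)\le C\,\frac{p+s\log p+k\log(pq)}n\Big\}\ge1-\delta.$$

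In particular, above the threshold the loss per gene, $L/p$, vanishes whenever $n\gg1+(s/p)\log p+(k/p)\log(pq)$. With fewer observations the conditioning matters, but only through its logarithm.

**Theorem 2.** *Let $\kappa<\infty$ and let $X$ be any design. In each case below, some estimator satisfies the bound with probability at least $1-\delta$, uniformly over $\mathcal P_\kappa$.*

*(a) If $n\ge(1+\epsilon)\max(d,r_*)+C\log p$, then $L\le C(H+k\log\kappa)/n$.*

*(b) If $n\ge(1+\epsilon)d+C\log p$, then $L\le C\{H+(k+s)\log\kappa\}/n$.*

Thus the rate $H/n$ holds for condition numbers polynomial in $p$, with no bound on the degrees, as soon as $n\ge(1+\epsilon)d+C\log p$.

In the range of sample sizes considered by Yin and Li, the two errors can be separated. Put $a=(p+s\log p)/n$ and $b=k\log(pq)/n$.

**Theorem 3.** *If $H\le c_0n$, there is an estimator with values in $\mathcal P_\infty$ such that, uniformly over $\mathcal P_\infty$ and with probability at least $1-\delta$, we have $L\le CH/n$ and*
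$$\operatorname{tr}(\Sigma\hat\Theta-I)^2\le C(a+b^2),\qquad \operatorname{tr}\{\Theta(\hat\Gamma-\Gamma)C_X(\hat\Gamma-\Gamma)'\}\le Cb.$$
*The term $b^2$ can be dropped if $\operatorname{rank}X\le n/2$.*

If the eigenvalues of $\Theta$ and the sparse eigenvalues of $C_X$ are bounded above and below, these two losses are equivalent to squared Frobenius errors. We then recover the rates of Yin and Li, apart from the second-order term $b^2$, with $p$ in place of $p\log p$. In general, the bound for $\Gamma$ is the one that sparse generalized least squares gives when $\Theta$ is known.

### 3.2. Optimality of the threshold and the rate

**Theorem 4.** *Let $r\ge1$ and $h\ge0$ be integers with $h\le\min(rd,\operatorname{rank}X)$ and $n<r+h$.*

*(a) Suppose that an integer $t\ge1$ satisfies $tr\le p$, $t\binom r2\le s$ and $th\le k$. With everything else fixed, for all sufficiently large finite $\kappa$,*
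$$\inf_{\hat\Theta}\sup_{\Xi\in\mathcal P_\kappa}P_\Xi\{\ell(\Sigma,\hat\Theta)\ge\tfrac15t\log\kappa\}\ge\tfrac13.$$

*(b) Suppose that $r^2\le p$, $3\binom r2\le s$ and $rh\le k$. There is a graph of maximum degree at most three such that, over the members of $\mathcal P_\infty$ supported on it, $\inf_{\hat\Theta}\sup_\Xi P_\Xi\{\ell(\Sigma,\hat\Theta)\ge x\}\ge1/3$ for every $x<\infty$.*

Take $t=1$ and $r=\lfloor\sqrt{2s}\rfloor$ in part (a). For every design, no finite bound on the loss is possible over $\mathcal P_\infty$ when
$$n<r+\min\{k,\ dr,\ \operatorname{rank}X\}.$$
The ratio of $n_*$ to the right side is at most $r_*/r$, which equals $\{1+\min(1/2,p/s)\}^{1/2}+o(1)$ as $s\to\infty$. This is the threshold stated in the abstract. Part (b) shows that about $(d+1)\sqrt p$ observations can be necessary on a known graph of degree three.

Part (a) also bears on Theorem 2. Suppose that $\operatorname{rank}X=n$ and $d\le n\le\min(k/2,sd^2/k)$. We may then take $h=n$, $r=\lceil n/d\rceil$ and $t=\lfloor k/(2n)\rfloor$. In this range the term $k\log\kappa/n$ is unavoidable as $\kappa\to\infty$.

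Finally, the rate $H/n$ cannot be improved even for well-conditioned models.

**Theorem 5.** *Fix $\zeta\in(0,1)$. Suppose that $s\le p^{2-\zeta}$, $q/d\ge(pq)^\zeta$ and $n\ge\sqrt s+d\log q$. Suppose also that $\zeta|v|^2\le v'C_Xv\le|v|^2/\zeta$ for all $2d$-sparse $v$. There are $c>0$ and $p_0$, depending only on $\zeta$, such that for $p\ge p_0$,*
$$\inf_{\hat\Xi}\sup_{\Xi\in\mathcal P_2}P_\Xi\{L(\Xi,\hat\Xi)\ge cH/n\}\ge\tfrac12.$$

## 4. Conclusions and discussion

Eigenvalue conditions are unnecessary for optimal estimation of the sparse cGGM above an explicit sample size, and some restriction is necessary below it. The markers can dominate this sample size. In the MAPK analysis of Yin and Li, the fitted model has $s=94$, $k=677$ and $d=17$, so $r_*$ is only about 17. Yet if the marker matrix has rank at least 100, Theorem 4 shows that their 112 observations do not suffice for a guarantee based on these sparsity levels alone.

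Our results are information-theoretic. We do not claim an efficient algorithm, and the sparsity levels are taken as known. The estimate $\hat\Theta$ of Theorems 1 and 2 need not be sparse, and we do not treat sparsistency. When $H\gg n$, the optimality concerns the joint loss; for $\Theta$ alone, smaller errors are possible under the stronger assumptions of Chen et al. (2016). The leading constant of the threshold when $s=O(p)$ is determined here only within a factor $\sqrt{3/2}$.

## Supplementary material: proofs

### S.1. A uniform lower bound for residual sums of squares

**Lemma 1.** *Let $F=(V,X_0)$ have $N\ge1$ rows. Suppose that $X_0$ is fixed, possibly empty, and that $V$ has independent rows $\mathcal N_p(\mu_j,\Sigma)$ with arbitrary means and $\Sigma\succ0$. Let $\mathcal L$ be a linear space of symmetric matrices with $\dim\mathcal L<(N+1)(N+2)/2$. For $\alpha\in(0,1)$, with probability at least $1-\alpha$,*
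$$\operatorname{tr}(\Sigma A_{VV})\le C(Np/\alpha)^6\operatorname{tr}(FAF')\quad\text{for all }A\in\mathcal L,\ A\succeq0.$$
*Here $A_{VV}$ is the upper left $p\times p$ block and $C$ is universal.*

*Proof.* By a linear change of the first $p$ coordinates, assume $\Sigma=I$. Fix $i\le p$. Let $g\sim\mathcal N_N(0,I)$ be the centered $i$th column of $F$, and put
$$z=\binom g1,\qquad U=ze_i'-\binom F0.$$
The vector $g$ cancels in $U$, so $U$ is independent of $g$. By the dimension assumption, there is a symmetric $(N+1)\times(N+1)$ matrix $B$, a measurable function of $U$, with $\|B\|_F=1$ and $\operatorname{tr}(BUAU')=0$ for all $A\in\mathcal L$.

Take $A\in\mathcal L$ with $A\succeq0$ and $a_{ii}>0$. Then $UA^{1/2}=zw'-D$, where $w=A^{1/2}e_i$ and $\|D\|_F^2=\operatorname{tr}(FAF')$. Hence
$$0=a_{ii}\,z'Bz-2z'BDw+\operatorname{tr}(D'BD).$$
With $\tau^2=\operatorname{tr}(FAF')/a_{ii}$, this gives $|z'Bz|\le2|z|\tau+\tau^2$. Since $|z|\ge1$,
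$$\tau\ge\min\{1,\ |z'Bz|/(3|z|)\}.\tag{2}$$
The right side does not involve $A$.

Partition $B$ conformably with $z$. Then
$$v:=E\{(z'Bz)^2\mid U\}=(\operatorname{tr}B)^2+2\|B_{11}\|_F^2+4|B_{12}|^2.$$
Since $B_{22}^2\le2(\operatorname{tr}B)^2+2N\|B_{11}\|_F^2$, we have $1=\|B\|_F^2\le2Nv$.

By Carbery and Wright (2001), a nonzero polynomial $f$ of degree at most two in a Gaussian vector satisfies $P\{|f|\le x(Ef^2)^{1/2}\}\le Cx^{1/2}$. Together with Markov's inequality, this shows that with probability at least $1-\alpha/p$,
$$|z'Bz|\ge c(\alpha/p)^2N^{-1/2},\qquad |z|^2\le4Np/\alpha.$$
On this event, (2) gives $a_{ii}\le CN^2(p/\alpha)^5\operatorname{tr}(FAF')$. Take a union bound and sum over $i\le p$. ∎

### S.2. From information to Stein loss

**Lemma 2.** *Let $\xi$ take finitely many values, and let $y\mid\xi\sim\mathcal N_p(\mu_\xi,\Sigma_\xi)$ with $\Sigma_\xi\succ0$. With $\mathcal I$ denoting mutual information,*
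$$E\log\det E(\Sigma_\xi\mid y)\le\mathcal I(\xi;y)+\tfrac12E\log\det\Sigma_\xi+\tfrac12\log\det E\Sigma_\xi.$$

*Proof.* The inequality is invariant under invertible linear maps, so assume $E\Sigma_\xi=I$. Let $f$ be the density of $y$ and $\phi$ the standard normal density. By Brenier (1991) and McCann (1997), there is a convex function $\varphi$ such that $\nabla\varphi(y)\sim\mathcal N_p(0,I)$ and
$$f=\phi(\nabla\varphi)\det\nabla^2\varphi\quad\text{almost everywhere}.$$
Here $\nabla^2\varphi$ is the absolutely continuous part of the distributional Hessian. The function $\varphi$ is finite everywhere because $f>0$.

Integrate by parts against each Gaussian component, using smooth cutoffs that increase to one. The singular part of the Hessian is positive semidefinite, and $\nabla\varphi$ is square integrable under each component. With $\bar\Sigma=E(\Sigma_\xi\mid y)$, we obtain
$$E\operatorname{tr}(\bar\Sigma\nabla^2\varphi)=E\operatorname{tr}(\Sigma_\xi\nabla^2\varphi)\le E(y-\mu_\xi)'\nabla\varphi(y)\le p,$$
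where the last step is the Cauchy–Schwarz inequality.

Since $\log\det(\bar\Sigma\nabla^2\varphi)\le\operatorname{tr}(\bar\Sigma\nabla^2\varphi)-p$, it follows that
$$E\log\det\bar\Sigma\le-E\log\det\nabla^2\varphi=-E\log f(y)-\tfrac p2\log(2\pi e).$$
The right side equals $\mathcal I(\xi;y)+\frac12E\log\det\Sigma_\xi$. ∎

**Lemma 3.** *Consider a nonempty family of laws $P_\xi$ of $N$ independent vectors $y_j\sim\mathcal N_p(\mu_{\xi j},\Sigma_\xi)$. Suppose that there are a probability measure $Q$ and a matrix $W_0\succ0$ with*
$$\mathrm{KL}(P_\xi\|Q)\le I_0,\qquad \ell(\Sigma_\xi,W_0)\le R\qquad\text{for all }\xi.$$
*Then some estimator $W$ satisfies $\sup_\xi E_\xi\ell(\Sigma_\xi,W)\le x$, where $x=4(I_0+2^{-N/2}R)/N$.*

*Proof.* Fix a finitely supported prior. The Bayes rule based on $y_1,\dots,y_j$ is $\bar\Sigma_j^{-1}$, where $\bar\Sigma_j=E(\Sigma_\xi\mid y_1,\dots,y_j)$. Its Bayes risk is
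$$R_j=E\log\det\bar\Sigma_j-E\log\det\Sigma_\xi.$$
This sequence is nonincreasing, and $R_0\le R$.

Put $i_j=\mathcal I(\xi;y_j\mid y_1,\dots,y_{j-1})$, so that $\sum_ji_j\le I_0$. Lemma 2, applied conditionally on the past, gives $R_j\le i_j+R_{j-1}/2$. Hence $R_j\le\sum_{l\le j}2^{l-j}i_l+2^{-j}R$. Summing over $j>\lfloor N/2\rfloor$ yields
$$(N/2)R_N\le2I_0+2^{-\lfloor N/2\rfloor}R,$$
so $R_N\le x$.

It remains to pass from priors to a single estimator. Write $W=U^2$ with $U\succ0$. The loss, extended by $+\infty$ off this cone, is convex and lower semicontinuous in $U$. Take a finite subfamily and $\eta>0$. Some estimator has all its risks on the subfamily at most $x+\eta$. Otherwise a separating hyperplane would give a prior with Bayes risk above $x$.

Fix $\xi_0$. The sets
$$\{U\in L^2(P_{\xi_0}):E_\xi\ell(\Sigma_\xi,U^2)\le x+\eta\}$$
are convex. They are closed by Fatou's lemma, since the laws are equivalent, and so they are weakly closed. Those with $\xi=\xi_0$ are bounded because $\psi(u)\ge u/2-1$, and so they are weakly compact. The finite intersection property now gives an element common to all $\xi$ and $\eta$. ∎

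### S.3. The cross-fitting step

**Lemma 4.** *In the procedure of Section 2.2, $\ell(\Sigma,\bar W)\le\sum_j\ell(\Sigma,W_j)$. Moreover, if $\Gamma\in\mathcal G$, then with probability at least $1-\delta$,*
$$\operatorname{tr}\{\bar W(\hat\Gamma-\Gamma)C_X(\hat\Gamma-\Gamma)'\}\le C_{K,\delta}\Big[b+\sum_j\ell(\Sigma,W_j)\,1\{W_j\not\preceq2\Theta\}\Big].$$

*Proof.* Let $A_j=\Theta^{1/2}W_j^{-1}\Theta^{1/2}$, and let $\bar A$ be their average. Fix $x>1$. On the intersection of the spectral subspaces $\{A_j\le x\}$, the Rayleigh quotient of $\bar A$ is at most $x$. So $\bar A$ has no more eigenvalues above $x$ than all the $A_j$ together. The same holds for eigenvalues below any $x<1$. The function $x\mapsto\psi(1/x)$ vanishes at one and is monotone on each side of it. Integrating the eigenvalue counts proves the first claim.

For the second claim, condition on $W_j$. The rows of $E_{(j)}W_j^{1/2}$ have covariance $W_j^{1/2}\Sigma W_j^{1/2}$. Write $E_{(j)}W_j^{1/2}=N_1+N_2$ by projecting the rows on the eigenspaces with eigenvalues at most two and above two, respectively. Since $x\le7\psi(x)$ for $x\ge2$,
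$$E\|N_2\|_F^2\le7n\,\ell(\Sigma,W_j)\,1\{W_j\not\preceq2\Theta\}.$$

The matrix $D_j=X_{(j)}(\check\Gamma_j-\Gamma)'W_j^{1/2}$ satisfies $\|D_j\|_F^2\le2\langle D_j,N_1+N_2\rangle$. It lies in one of at most $(pq)^k$ fixed subspaces of dimension at most $2k$. With $\Pi$ ranging over the projections on these subspaces,
$$\|D_j\|_F\le2\max_\Pi\|\Pi N_1\|_F+2\|N_2\|_F.$$
Gaussian concentration gives $E\max_\Pi\|\Pi N_1\|_F^2\le Ck\log(pq)$.

Finally, step 3 and the inequality $\bar W\preceq KW_j$ give
$$\|X(\hat\Gamma-\Gamma)'\bar W^{1/2}\|_F^2\le4K\sum_j\|D_j\|_F^2.$$
Apply Markov's inequality conditionally for each $j$. ∎

### S.4. Proofs of Theorems 1 and 2

If $H\le c_0n$, both results follow from Theorem 3, which is proved independently in Section S.5. So assume $n<H/c_0$. Applying $x\log n\le x\log x+n$ to $x=s\le p^2$ and to $x=k\le pq$ gives
$$(s+k)\log(np)\le CH.\tag{3}$$

Set $(\kappa_1,\kappa_2)$ equal to $(1,1)$ for Theorem 1, $(\kappa,1)$ for Theorem 2(a), and $(\kappa,\kappa)$ for Theorem 2(b). Let $\mathcal P$ be the corresponding class, and put
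$$H'=H+k\log\kappa_1+s\log\kappa_2.$$
Take $K=\lceil4/\epsilon\rceil$. By Lemma 4, it suffices to construct from the data outside one fold a pilot with $\ell(\Sigma,W)\le CH'/n$, with any prescribed probability less than one.

**Step 1: a confidence set.** Let $n'$ be the number of these observations and $X_\circ$ their design. Multiply the design and the responses on the left by an independent Haar orthogonal matrix $O$. Let $(X_2,Y_2)$ be the last $n_2=\lceil\epsilon n/4\rceil$ rows, and $(X_1,Y_1)$ the first $n_1$ rows. Given $O$, the two blocks are independent and follow the model.

We have $n_1\ge(1-\epsilon/2)n-2$. For large $C$, a hypothesis $n\ge(1+\epsilon)x+C\log p$ therefore implies
$$n_1\ge x+3,\qquad n_1-2\ge n/4,\qquad 2^{-n_2/2}\le1/p.\tag{4}$$

The *pattern* of $\Xi$ is its graph together with the support of $\Gamma$. There are at most $p^{2s}(pq)^{2k}\le e^{2H}$ patterns. A gene is *active* if it has an edge or a nonzero coefficient, so at most $2s+k$ genes are active. Put
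$$\operatorname{RSS}(B,A)=\operatorname{tr}\{(Y_1-X_1B')A(Y_1-X_1B')'\},\qquad v_i=|Y_1e_i|^2/n_1.$$
Let $T_l=C_1\kappa_l(np)^{14}$ for $l=1,2$, where $C_1$ is a large constant. Note that $T_2\le T_1$.

Let $\mathcal C$ consist of all $\Xi\in\mathcal P$ with the following properties.

- **(C1)** $\operatorname{RSS}(\Gamma,\Theta)\le T_2$.
- **(C2)** For every $\tilde\Xi\in\mathcal P$ with the pattern of $\Xi$, both $\operatorname{tr}(\Sigma\tilde\Theta)\le T_1\operatorname{RSS}(\tilde\Gamma,\tilde\Theta)$ and $\operatorname{tr}(\Sigma\tilde\Theta)\le T_2\operatorname{RSS}(\Gamma,\tilde\Theta)$.
- **(C3)** For every $\tilde\Xi\in\mathcal P$, $\operatorname{tr}(\Sigma\tilde\Theta)\le T_1e^{12H}\operatorname{RSS}(\tilde\Gamma,\tilde\Theta)$.
- **(C4)** For every $\Delta$ supported within the support of $\Gamma$, $\|X_2\Delta'\Theta^{1/2}\|_F^2\le T_1\|X_1\Delta'\Theta^{1/2}\|_F^2$.
- **(C5)** $\sum_{i\text{ inactive}}\psi(\sigma_{ii}/v_i)\le C_1p/n$.

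**Step 2: coverage.** We show that the true $\Xi$ lies in $\mathcal C$ with probability as close to one as desired, once $C_1$ is large.

For (C1), note that $\operatorname{RSS}(\Gamma,\Theta)\sim\chi^2_{n_1p}$. For an inactive gene, $\psi(x)\le x+1/x-2$ gives $E\psi(\sigma_{ii}/v_i)\le2/(n_1-2)$. So Markov's inequality handles (C1) and (C5).

For the other conditions we split the graph into pieces. Let $A\succeq0$ be supported on a graph that has a vertex $i$ of degree at most three. Subtract $Ae_ie_i'A/a_{ii}$, or zero if $a_{ii}=0$. The subtracted matrix is positive semidefinite and involves at most four vertices. The remainder is positive semidefinite, and is supported on the graph obtained by deleting $i$ and joining its neighbors. This operation does not increase the number of edges.

Repeat until all remaining degrees are at least four. At most $\min(p,s/2)$ vertices then remain. Thus $A$ is a sum of at most $p$ positive semidefinite pieces, supported on graphs determined by the original graph. For each of these graphs, the number $m$ of vertices plus edges satisfies
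$$m\le\max\{10,\ s+\min(p,s/2)\}\le r_*^2/2.$$

We claim that, for a fixed pattern, with probability at least $1-\alpha$,
$$\operatorname{tr}(\Sigma\tilde\Theta)\le C\kappa_1\alpha^{-6}(np)^{13}\operatorname{RSS}(\tilde\Gamma,\tilde\Theta)\quad\text{for all }\tilde\Xi\in\mathcal P\text{ with that pattern}.\tag{5}$$
Both sides are linear in $\tilde\Theta$. We therefore condition on $O$, apply Lemma 1 at level $\alpha/p$ to each piece $A$, and sum. By (4), Theorem 1 falls under (i) or (ii) below, and Theorem 2 under (iii).

(i) *Suppose $n_1\ge(d+1)r_*$.* Let $f_i=(e_i',-\tilde\gamma_i')'$, where $\tilde\gamma_i'$ is row $i$ of $\tilde\Gamma$. With $F=(Y_1,X_1)$,
$$\operatorname{RSS}(\tilde\Gamma,A)=\operatorname{tr}\Big\{F\Big(\sum_{ij}a_{ij}f_if_j'\Big)F'\Big\}.$$
The inner matrix is positive semidefinite, with upper left block $A$. Each $f_i$ lies in a space of dimension at most $d+1$ fixed by the pattern. Hence the inner matrix lies in a fixed space of dimension at most $m(d+1)^2\le n_1^2/2$, and Lemma 1 applies.

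(ii) *Suppose $n_1\ge h+r_*$, where $h=\min(k,\operatorname{rank}X)$.* The markers attached to the genes of the piece span at most $h$ dimensions. Choose an $(n_1-h)\times n_1$ matrix $P$ with orthonormal rows that annihilates these columns of $X_1$. Then $\operatorname{RSS}(\tilde\Gamma,A)\ge\operatorname{tr}(VAV')$ for $V=PY_1$. Lemma 1 applies because $m\le(n_1-h)^2/2$. The pattern need not be the true one, since the lemma allows arbitrary means.

(iii) *Suppose $\kappa<\infty$ and $n_1\ge d+3$.* We have $\kappa^{-1}\operatorname{diag}\tilde\Theta\preceq\tilde\Theta\preceq p\operatorname{diag}\tilde\Theta$. So we may replace $\tilde\Theta$ by its diagonal at the cost of a factor $\kappa p$. The pieces are then single vertices, and the argument of (ii) applies with $h=d$ and $m=1$.

This proves (5), and with it the first part of (C2). Taking $\alpha$ to be a small multiple of $e^{-2H}$ and using a union bound over patterns gives (C3).

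For the second part of (C2), apply Lemma 1 to $V=Y_1-X_1\Gamma'$ with no fixed columns. For Theorems 1 and 2(a), use the pieces above and $n_1\ge r_*$. For Theorem 2(b), use the diagonal as in (iii).

For (C4), represent the first $n_1$ rows of $O$ as $(GG')^{-1/2}G$, where $G$ is an $n_1\times n'$ standard Gaussian matrix. With $M=X_\circ\Delta'\Theta^{1/2}$,
$$\|X_2\Delta'\Theta^{1/2}\|_F^2\le\operatorname{tr}(MM'),\qquad \|X_1\Delta'\Theta^{1/2}\|_F^2\ge\operatorname{tr}(GMM'G')/\|G\|_F^2.$$
A piece $A$ of $\Theta$ contributes $\sum_{ij}a_{ij}w_iw_j'$ to $MM'$, where $w_i=X_\circ\Delta'e_i$. In case (i), this contribution lies in a fixed space of dimension at most $md^2\le n_1^2/2$. In case (ii), the dimension is at most $h(h+1)/2$ with $h\le n_1$. The same holds in case (iii) after passing to the diagonal.

Lemma 1 with $V=G$ now gives, for all such $\Delta$ and with probability at least $1-\alpha$,
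$$\operatorname{tr}(MM')\le C\kappa_1p\,(n^2p/\alpha)^6\operatorname{tr}(GMM'G').$$
Since $E\|G\|_F^2\le n^2$, (C4) follows.

**Step 3: a finite approximation of $\mathcal C$.** Condition on $(O,Y_1)$, and suppose that $\mathcal C$ is nonempty; otherwise put $W=I$. Recall that for $\eta\le\rho$, a ball of radius $\rho$ in dimension $m$ can be partitioned into at most $(5\rho/\eta)^m$ sets of diameter at most $\eta$.

Consider the members of $\mathcal C$ with a given pattern, and fix one of them, $\Xi_0$. By (C1) and (C2), any two members satisfy $\tilde\Theta\preceq T_1^2\Theta$. Hence
$$\|X_1(\Gamma-\Gamma_0)'\Theta_0^{1/2}\|_F\le\operatorname{RSS}(\Gamma,\Theta_0)^{1/2}+\operatorname{RSS}(\Gamma_0,\Theta_0)^{1/2}\le2T_1^{3/2}.$$
By (C4) for $\Xi_0$, the matrices $OX_\circ(\Gamma-\Gamma_0)'\Theta_0^{1/2}$ have Frobenius norm at most $3T_1^2$. They lie in a space of dimension at most $k$. Partition the members into at most $(15T_1^3)^k$ cells on which these matrices have diameter at most $1/T_1$. For $\Xi$ and $\tilde\Xi$ in one cell,
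$$\|OX_\circ(\Gamma-\tilde\Gamma)'\tilde\Theta^{1/2}\|_F\le1.\tag{6}$$
Thus $\operatorname{RSS}(\Gamma,\tilde\Theta)\le4T_2$, and the second part of (C2) gives $\operatorname{tr}(\Sigma\tilde\Theta)\le4T_2^2$.

Let $\mathcal A$ be the set of active genes, and fix $\Xi_1$ in the cell. All covariance matrices with this pattern are block diagonal with respect to $\mathcal A$. The matrices $(\Sigma_1^{1/2}\Theta\Sigma_1^{1/2})_{\mathcal{AA}}$ have Frobenius norm at most $4T_2^2$ and lie in a space of dimension at most $3s+k$. Subdivide the cell into at most $(80T_2^5)^{3s+k}$ subcells on which they have diameter at most $1/(4T_2^3)$.

Since $\|\Sigma^{1/2}\Theta_1^{1/2}\|^2\le4T_2^2$, two members of a subcell satisfy
$$\|\{\Sigma^{1/2}(\tilde\Theta-\Theta)\Sigma^{1/2}\}_{\mathcal{AA}}\|_F\le1/T_2.$$
Using $\psi(1+x)\le x^2$ for $|x|\le1/2$, we get
$$\ell(\Sigma_{\mathcal{AA}},\tilde\Theta_{\mathcal{AA}})\le1/n.\tag{7}$$

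Choose one $\tilde\Xi$ from each subcell. Associate with it the Gaussian law for $Y_2$ with mean $X_2\tilde\Gamma'$ and independent rows of covariance $\tilde\Sigma_{\mathcal{AA}}\oplus\operatorname{diag}(v_i:i\notin\mathcal A)$. By (6), (7) and (C5), the divergence of any member of the subcell from this law is at most $1+C_1p$.

Let $Q$ be the uniform mixture of these laws over all subcells and patterns. For every $\Xi\in\mathcal C$, the law $P_\Xi^{(2)}$ of $Y_2$ satisfies
$$\mathrm{KL}(P_\Xi^{(2)}\|Q)\le2H+k\log(15T_1^3)+(3s+k)\log(80T_2^5)+1+C_1p\le CH',$$
where the last step uses (3) and $\kappa_2\le\kappa_1$.

**Step 4: the pilot.** Put $\Lambda=T_1^2e^{12H}$. By (C1) and (C3), any two members of $\mathcal C$ satisfy $\tilde\Theta\preceq\Lambda\Theta$, whatever their patterns. Fix a member $\Xi_0$ and let $W_0=\Theta_0/\Lambda$. For $\Xi\in\mathcal C$, the eigenvalues of $\Sigma W_0$ lie in $[\Lambda^{-2},1]$. Therefore
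$$\ell(\Sigma,W_0)\le2p\log\Lambda\le CpH'.$$
Lemma 3 and (4) provide an estimator $W$, based on $Y_2$, with
$$\sup_{\Xi\in\mathcal C}E_\Xi\{\ell(\Sigma,W)\mid O,Y_1\}\le\frac{C(H'+2^{-n_2/2}pH')}{n_2}\le\frac{CH'}n.$$

This choice can be made measurably in $(O,Y_1)$. The means and covariances arising from $\mathcal C$ form a relatively compact set of nondegenerate Gaussian parameters. So $Q$ and $W_0$ may be given rational parameters after increasing both bounds by one. For each of the countably many rational pairs, fix the rule of Lemma 3 for the family of all laws satisfying the two bounds. Use the first pair that is valid for $\mathcal C$. Validity is the complement of a projection of a Borel set, and is therefore universally measurable.

Step 2, Markov's inequality and Lemma 4 complete the proof. ∎

### S.5. Proof of Theorem 3

Take $K=2$. For a set $J$ of markers, let $P_J$ be the projection on the span of the corresponding design columns. Consider either half of the sample or the whole sample, of size $n'$, and let $Z=E\Theta^{1/2}$ be its standardized error matrix. Standard bounds for Gaussian matrices [Vershynin (2018)] and a union bound give, with any prescribed probability,
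$$\|Z'Z/n'-I\|\le C\sqrt{H/n},\qquad\max_{|J|\le2k}\|P_JZ\|^2\le CH.\tag{8}$$
The constants $C$ in this proof do not depend on $c_0$. For small $c_0$, all the matrices $Z'(I-P_J)Z/n'$ with $|J|\le2k$ lie between $I/2$ and $2I$.

On each half, put $S_J=Y'(I-P_J)Y/n'$ for $|J|\le k$. Choose $\hat J$ such that $S_{\hat J}\preceq4S_J$ for all such $J$, and use the pilot $S_{\hat J}^{-1}$. Here and below, a matrix estimate that is undefined is replaced by $I$.

Let $J_0$ be the true set of markers. Projecting out $J\cup J_0$ shows that $S_J\succeq\Sigma/2$ for every $J$, while $S_{J_0}\preceq2\Sigma$. So $J_0$ is an admissible choice, and each pilot lies between $\Theta/8$ and $2\Theta$. Lemma 4 and $\Theta\preceq8\bar W$ give the bound for $\hat\Gamma$.

Now replace step 4 of the procedure by a refit. Let $\hat S$ be the residual second moment matrix at $\hat\Gamma$. Let $\hat\Theta$ minimize $\operatorname{tr}(\hat SW)-\log\det W$ over all $W\succ0$ with at most $s$ edges. A minimizer exists on the event (8), because $\hat S\succeq\Sigma/2$.

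Put $D=X(\Gamma-\hat\Gamma)'\Theta^{1/2}$ and $S=(Z+D)'(Z+D)/n$. We have $\|D\|_F^2\le Cnb$, and the columns of $D$ are spanned by at most $2k$ markers. By (8),
$$\|S-Z'Z/n\|_F\le C\{\sqrt{(a+b)b}+b\}\le C(\sqrt a+b).$$

The matrix $A=\Sigma^{1/2}\hat\Theta\Sigma^{1/2}-I$ lies in one of at most $p^{2s}$ fixed spaces of dimension at most $p+2s$. For a fixed symmetric $B$ with $\|B\|_F=1$, Bernstein's inequality gives
$$P\{|\langle Z'Z/n-I,B\rangle|>C(\sqrt{x/n}+x/n)\}\le2e^{-x}.$$
Apply this with $x=Cna$ over $1/2$-nets of the unit spheres of these spaces. It follows that $|\langle Z'Z/n-I,A\rangle|\le C\sqrt a\,\|A\|_F$.

The inequality $\psi(1+x)\ge x^2/\{2(1+|x|)\}$ and the optimality of $\hat\Theta$ now give
$$\frac{\|A\|_F^2}{2(1+\|A\|_F)}\le\ell(\Sigma,\hat\Theta)\le-\langle S-I,A\rangle\le C(\sqrt a+b)\|A\|_F.$$
For small $c_0$, this forces $\|A\|_F\le C(\sqrt a+b)\le1$. Hence both $\operatorname{tr}(\Sigma\hat\Theta-I)^2=\|A\|_F^2$ and $\ell(\Sigma,\hat\Theta)$ are at most $C(a+b^2)$. Also $\hat\Theta\preceq2\Theta$, so $L\le CH/n$.

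If $\operatorname{rank}X\le n/2$, use for $\hat S$ the unbiased covariance estimate from least squares on all markers. The same argument applies with $D=0$ and at least $n/2$ observations. ∎

### S.6. Proof of Theorem 4

(a) Choose $h$ linearly independent markers and divide them into sets $J_1,\dots,J_r$, each of size at most $d$. For a block of $r$ genes, let the response columns be $Y_i=X_{J_i}\gamma_i+E_i$, where
$$E_r=\sum_{i<r}\beta_iE_i+\sigma Z$$
and $E_1,\dots,E_{r-1},Z$ are independent standard normal vectors. The concentration matrix of the block is
$$\Omega_\sigma=\sum_{i<r}e_ie_i'+\sigma^{-2}\binom{-\beta}1\binom{-\beta}1'.$$
Give all entries of $\beta,\gamma_1,\dots,\gamma_r$ independent standard normal priors.

At $\sigma=0$,
$$Y_r=\sum_{i<r}\beta_iY_i-\sum_{i<r}X_{J_i}(\beta_i\gamma_i)+X_{J_r}\gamma_r.$$
Given $Y_1,\dots,Y_{r-1}$, the vector $(\beta,\gamma_1,\dots,\gamma_r)$ is a nondegenerate Gaussian. So the coefficient vector $(\beta,-\beta_1\gamma_1,\dots,-\beta_{r-1}\gamma_{r-1},\gamma_r)$ has a density. The columns that it multiplies span $\mathbb R^n$ almost surely, because $r-1+h\ge n$.

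Thus the marginal law of the block has a density even at $\sigma=0$. By continuity of translation in $L^1$, the marginal law at $\sigma$ converges to it in total variation as $\sigma\to0$.

Take $t$ independent blocks with a common $\sigma$, and let the remaining genes be independent standard normal. Consider $\sigma_1^2=\kappa^{-1/4}$ and $\sigma_2^2=\kappa^{-3/4}$. The total variation distance between the two marginal laws tends to zero as $\kappa\to\infty$. For $\sigma\le1$, we have $\Omega_\sigma\succeq\Omega_1\succ0$ and $\operatorname{diag}\Omega_\sigma\preceq\sigma^{-2}\operatorname{diag}\Omega_1$. Hence both priors give $\mathcal P_\kappa$ probability tending to one.

Let $\mathcal R$ consist of the last gene of each block, so that $\Theta_{\mathcal{RR}}=\sigma^{-2}I_t$. Put $w=(\det\hat\Theta_{\mathcal{RR}})^{1/t}$. Apply the chain rule for divergence, conditioning on the genes outside $\mathcal R$, and then the arithmetic–geometric mean inequality. This gives
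$$\ell(\Sigma,\hat\Theta)\ge\ell(\sigma^2I_t,\hat\Theta_{\mathcal{RR}})\ge t\,\psi(\sigma^2w).\tag{9}$$
The right side is at least $t(\frac14\log\kappa-1)$ if $\sigma=\sigma_1$ and $w\ge\kappa^{1/2}$. The same holds if $\sigma=\sigma_2$ and $w<\kappa^{1/2}$. The marginal probabilities of these two events sum to at least $1-o(1)$, uniformly over estimators. This proves (a).

(b) Index $r^2$ genes by pairs $(i,j)$, and give gene $(i,j)$ the mean $X_{J_i}\gamma_i$. This uses at most $rh$ coefficients. With $\Omega_\sigma=(\omega_{ij})$, define their concentration matrix by the quadratic form
$$\sum_{i,j}\omega_{ij}z_{ij}z_{ji}+\eta^{-2}\sum_i\sum_{j<r}(z_{i,j+1}-z_{ij})^2.$$
Its graph consists of $r$ paths and a matching. It has $3\binom r2$ edges and maximum degree at most three.

Change coordinates to $z_{i1}$ and $(z_{i,j+1}-z_{ij})/\eta$. This known linear map preserves Stein loss. In the new coordinates, the differences have mean zero, and the diagonal entry for $z_{r1}$ is exactly $\sigma^{-2}$. Also, the matrix of the form tends to $\Omega_\sigma\oplus I$ as $\eta\to0$.

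So the form is positive definite with prior probability tending to one, and we condition the prior on this event. By dominated convergence, the marginal law of the transformed data tends in total variation to that of part (a) with $t=1$, together with independent noise. Inequality (9) still applies. First take $\kappa$, and hence $\sigma_1$ and $\sigma_2$, as in (a) with $\frac15\log\kappa\ge x$. Then take $\eta$ small enough. ∎

### S.7. Proof of Theorem 5

We use Fano's inequality in the following form. Suppose that $\mathrm{KL}(P_\Xi\|P_0)\le x$ on the support of a prior. Suppose also that, for each fixed $\hat\Xi$, the event $\{L<\rho\}$ has prior probability at most $e^{-y}$. Then any estimator achieves $L<\rho$ with average probability at most $(x+\log2)/y$. We take $P_0$ to have $\Theta=I$ and $\Gamma=0$. It suffices to treat the largest of the three terms of $H$.

For $t\le N$, define a prior $\pi(N,t)$ on $\mathbb R^N$ as follows. Form $t$ disjoint groups of $w=\lfloor N/t\rfloor$ coordinates. Independently in each group, set one uniformly chosen coordinate to a random sign. All other coordinates are zero.

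In each group, at most one of the $2w$ outcomes is at squared distance less than $1/2$ from a given vector. Hence, for any $v_0$,
$$\pi\{|v-v_0|^2\le t/16\}\le\binom t{\lfloor t/8\rfloor}(2w)^{-7t/8}\le(2w)^{-t/4}.\tag{10}$$
In each case below, set $\eta^2=c_1\log(2w)/n$ with $c_1=c_1(\zeta)$ small.

*The term $p$.* Take $\Gamma=0$ and $\Theta=I+\eta\operatorname{diag}(v)$ with $v\sim\pi(p,p)$, so that $t=p$. Then $x\le Cn\eta^2t$. By (1) with $M=3/2$ and (10), we may take $\rho=\eta^2t/72$ and $y=(t/4)\log(2w)$.

*The term $s\log p$.* Here $s\ge p/\log p$. Take $\Gamma=0$ and $\Theta=I+\eta A$, where $A$ is symmetric with zero diagonal and its upper triangle is drawn from $\pi(\binom p2,s)$.

The matrix $A$ is a sum of independent centered matrices of norm one, and $\|EA^2\|\le4s/p$. The matrix Bernstein inequality [Vershynin (2018)] gives $E\|A\|\le C\{\sqrt{(s/p)\log p}+\log p\}$. Since $n\ge\sqrt s$ and $p/\log p\le s\le p^{2-\zeta}$,
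$$\eta^2(E\|A\|)^2\le Cc_1\{(s/p)\log^2p+\log^3p\}/\sqrt s\le1/16.$$
Condition the prior on $\eta\|A\|\le1/2$. This places it in $\mathcal P_2$ and at most doubles the bound (10). The previous argument applies with $t=s$ and $\log(2w)\ge c\log p$.

*The term $k\log(pq)$.* Take $\Theta=I$ and $g=\lfloor k/d\rfloor$. Let the first $g$ rows $\gamma_i$ of $\Gamma$ be $\eta$ times independent draws from $\pi(q,d)$, and let the other rows be zero. Then $x\le ng\eta^2d/(2\zeta)$.

For a fixed $\hat\Xi$, write $\hat\Theta=B'\operatorname{diag}(\lambda)B$ with $B$ unit lower triangular. Then
$$L\ge\sum_i\{\psi(\lambda_i)+\lambda_iz_i\}\ge\sum_i\log(1+z_i),\qquad z_i=(\gamma_i-u_i)'C_X(\gamma_i-u_i),$$
where $u_i$ depends only on $\hat\Xi$ and $\gamma_1,\dots,\gamma_{i-1}$.

Put $z_0=\zeta\eta^2d/64$, which is at most one. Any two values of $\gamma_i$ with $z_i\le z_0$ are within squared Euclidean distance $\eta^2d/16$. So by (10), given the preceding rows, $z_i\le z_0$ has probability at most $(2w)^{-d/4}$ for $i\le g$. Outside an event of prior probability at most $2^g(2w)^{-dg/8}$, at least $g/2$ of the $z_i$ therefore exceed $z_0$. In that case
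$$L\ge gz_0/4\ge ck\log(pq)/n,$$
because $gd\ge k/2$ and $2w\ge(pq)^\zeta$.

In all three cases, $y\ge cp$ for large $p$, and $x\le y/4$ for small $c_1$. Fano's inequality completes the proof. ∎
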